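# Convergence of Independent AdaGrad Learners in Cocoercive Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that gradient play converges to a Nash equilibrium when every player runs a separate, unmodified copy of AdaGrad-Norm. The result holds for any number of players and any initial stepsizes, in every unconstrained cocoercive game whose equilibrium set is compact up to a linear subspace. With scalar actions it covers diagonal AdaGrad. The proof rests on a new monotone quantity: the sum of the accumulators times the squared preconditioned gradient norm. In strongly monotone games, this quantity gives an explicit linear rate when the initial stepsizes are below the stability threshold. We also settle the case where cocoercivity holds only relative to the equilibria, which is enough for a shared stepsize. There, two independent learners always converge, and three can diverge.

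## 1 Introduction

Consider a game in which player $i\in\{1,\dots,N\}$ chooses $x_i\in\mathbb R^{d_i}$ to minimize a loss $f_i(x)$, where $x=(x_1,\dots,x_N)\in\mathbb R^d$. Its gradient field is
$$F(x)=\big(\nabla_{x_1}f_1(x),\dots,\nabla_{x_N}f_N(x)\big).$$
We study cocoercive fields. These include Lipschitz strongly monotone fields and gradients of smooth convex potentials. Gradient play converges in such games when its stepsizes lie below a threshold. That threshold depends on all the losses, so no single player can compute it.

AdaGrad (Duchi et al., 2011; McMahan and Streeter, 2010) is the standard response to an unknown threshold. If each player runs its norm version on its own gradients $g_{i,t}=F_i(x_t)$, the joint update is
$$b_{i,t+1}^2=b_{i,t}^2+\|g_{i,t}\|^2,\qquad x_{i,t+1}=x_{i,t}-\frac{\eta}{b_{i,t+1}}\,g_{i,t}.\tag{1}$$

For one player on a smooth problem, the accumulator $b_t$ stays bounded from any initialization (Ward et al., 2019). Xie et al. (2020) bound it through cocoercivity and the distance to the solution, separating the rounds before and after it reaches the threshold. For cocoercive games, Lin et al. (2020) prove last-iterate rates with an adaptive stepsize. Their stepsize is common to all players and is computed from the joint gradient, which no player observes. The methods of Bach and Levy (2019) and Antonakopoulos et al. (2021) also share one stepsize.

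Separate stepsizes have been analyzed in two ways. For minimization, the objective value bounds all the accumulators (Traoré and Pauwels, 2021; Liu et al., 2023; see also Besançon and Le, 2026). For games and variational inequalities, existing analyses bound the domain or change the algorithm, using dual averaging or a pull toward the initial point (Hsieh et al., 2021, 2022; Ene and Nguyen, 2022). Variable-metric theory (Combettes and Vũ, 2014) assumes bounded metrics, which is what must be proved here. Without monotonicity, adaptive descent–ascent can diverge (Yang et al., 2022).

To our knowledge, convergence of (1) itself has remained open, even in strongly monotone games. The obstacle is that the natural energy $\sum_i b_{i,t}\|x_{i,t}-x_i^*\|^2$ rises when an accumulator grows. The game can then pass this energy to another player, whose accumulator raises it again. In this paper, we show that such a cycle can go on forever with three players, and that cocoercivity stops it under a mild condition on the equilibrium set.

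**Notation.** $\|\cdot\|$ is the Euclidean norm, $g_t=F(x_t)$, and $X^*=F^{-1}(0)$. We write $\log_+=\max\{\log,0\}$. The letter $C$ denotes constants that do not depend on time.

### 1.1 Main Contributions

We introduce the *gradient–accumulator product*
$$Q_t=\Big(\sum_i b_{i,t}\Big)\Big(\sum_i\frac{\|g_{i,t}\|^2}{b_{i,t}}\Big).$$
It never increases once all stepsizes are below the threshold, however unevenly the accumulators grow. Informally, our results are the following.

1. In a cocoercive game whose equilibrium set is compact up to a subspace, (1) converges from every initialization and $\sum_t\|g_t\|^2<\infty$ (Theorem 1).
2. In a strongly monotone game, the accumulators have explicit bounds. Below the threshold, the last iterate converges linearly (Theorem 2).
3. Under cocoercivity relative to the equilibria alone, two players always converge (Theorem 3). Three players can diverge, even from arbitrarily small stepsizes (Theorem 4).

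**Table 1.** Convergence of play from every initialization. The assumptions are defined in Section 2.

| Game | Two players | Three or more players |
|---|---|---|
| Strongly monotone, (A1a) and (A3) | yes | yes (Theorem 2) |
| Cocoercive, (A1a) and (A2) | yes | yes (Theorem 1) |
| Star-cocoercive, (A1b) | yes (Theorem 3) | no (Theorem 4) |

## 2 Problem Setup

Players receive exact gradients and follow (1) from some $x_0$, with $\eta>0$ and $b_{i,0}=b_0>0$. We always assume that $F$ is continuous and $X^*\ne\emptyset$. Each theorem uses some of the following conditions.

- **(A1a) Cocoercive:** $\langle F(x)-F(y),x-y\rangle\ge\|F(x)-F(y)\|^2/L$ for all $x,y$.
- **(A1b) Star-cocoercive:** $\langle F(x),x-x^*\rangle\ge\|F(x)\|^2/L$ for all $x$ and all $x^*\in X^*$.
- **(A2) Regular equilibrium set:** $X^*$ is the sum of a compact set and a linear subspace $W$.
- **(A3) Strongly monotone:** $\langle F(x)-F(y),x-y\rangle\ge\mu\|x-y\|^2$ for all $x,y$, with $\mu>0$.

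Condition (A1a) implies (A1b) and makes $F$ $L$-Lipschitz. Under (A1b), $X^*$ is the set of Nash equilibria.

Condition (A2) holds whenever the equilibrium set is bounded, and in every quadratic game with an equilibrium. It is also generic. Adding linear terms to the losses replaces a cocoercive $F$ by $F-v$. The closure of the range of $F$ is convex, and its relative interior lies in the range (Rockafellar and Wets, 1998, Theorem 12.41). For $v$ in this relative interior, any recession direction $u$ of $F^{-1}(v)$ satisfies $\langle F(x)-v,u\rangle\le0$ for all $x$, hence with equality. By (A1a), $F$ is then constant along $\pm u$. So (A2) can fail only when $v$ is on the relative boundary of the range.

Replacing $F(x)$ by $F(\eta x)$ reduces (1) to $\eta=1$ and turns $(L,\mu)$ into $(\eta L,\eta\mu)$. **Outside Section 4 we take $\eta=1$.** Let $D_t$ divide block $i$ by $b_{i,t}$, and set
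$$B_t=\sum_i b_{i,t},\quad \Pi_t=\prod_i b_{i,t},\quad K_t(v)=\sum_i\frac{\|v_i\|^2}{b_{i,t}},\quad V_t(z)=\sum_i b_{i,t}\|z_i\|^2.$$
With $\Delta B_t=B_{t+1}-B_t$, the update gives
$$\Delta B_t\le K_{t+1}(g_t)\le2\Delta B_t\le K_t(g_t),\tag{2}$$
$$\|x_{t+1}-x_t\|^2=\sum_i\Big(1-\frac{b_{i,t}^2}{b_{i,t+1}^2}\Big)\le\min\Big\{N,\;2\log\frac{\Pi_{t+1}}{\Pi_t}\Big\},\tag{3}$$
$$V_{t+1}(z-D_{t+1}v)=V_{t+1}(z)-2\langle v,z\rangle+K_{t+1}(v),\qquad \frac{V_{t+1}(z)}{\Pi_{t+1}}\le\frac{V_t(z)}{\Pi_t}.\tag{4}$$

## 3 The Gradient–Accumulator Product

Write $Q_t(v)=B_tK_t(v)$, so that $Q_t=Q_t(g_t)$. By Cauchy–Schwarz,
$$Q_t\ge\Big(\sum_i\|g_{i,t}\|\Big)^2\ge\|g_t\|^2.$$
A round first changes the accumulators and then the actions. The first change raises $B_t$ and lowers $K_t$. For AdaGrad, the decrease always compensates for the increase.

**Lemma 1 (Accumulator step).** *For every $v\in\mathbb R^d$,*
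$$Q_{t+1}(v)\le Q_t(v)\Big(1+\frac{K_t(v-g_t)}{B_t}\Big).$$
*In particular, $Q_{t+1}(g_t)\le Q_t$.*

For the second change, let $G$ be any field. Put $y'=y-D_{t+1}G(y)$ and $\delta=G(y')-G(y)$. Expanding the square gives
$$K_{t+1}(G(y'))=K_{t+1}(G(y))-2\langle\delta,y'-y\rangle+K_{t+1}(\delta).\tag{5}$$
Take $G=F$. If (A1a) holds and all $b_{i,t+1}\ge L/2$, the last two terms have a nonpositive sum. Together with Lemma 1, this gives $Q_{t+1}\le Q_t$. The gradients are therefore bounded, although we have not yet bounded the iterates.

## 4 Convergence Results

**Theorem 1 (Cocoercive games).** *Assume (A1a) and (A2). For every $N$, $\eta$, $b_0$ and $x_0$, the accumulators are bounded, $\sum_t\|g_t\|^2<\infty$, and $x_t$ converges to a Nash equilibrium. If $\min_i b_{i,t}\ge\eta L/2$ in some round, then also $\|g_T\|^2=o(1/T)$.*

Thus, from any initialization, only $O(1/\epsilon)$ rounds have $\|g_t\|^2>\epsilon$. The $o(1/T)$ rate matches the rate of gradient play with a tuned constant stepsize (Lin et al., 2020).

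**Remark 1.** The convergence statement allows each player its own $\eta_i$ and $b_{i,0}$. The substitution $x_i=\eta_i\tilde x_i$ in the losses makes every $\eta_i$ equal to one and preserves the assumptions, with a new $L$. The proof uses $b_0$ only as a lower bound on the accumulators.

**Theorem 2 (Strongly monotone games).** *Assume (A1a) and (A3), and let $x^*$ be the equilibrium.*

**Case 1:** *If $b_0\ge\eta L$, then $b_{i,t}\le b_{\max}:=b_0+N\|g_0\|^2/(\eta\mu)$ for all $i,t$, and*
$$\|x_T-x^*\|^2\le\frac{N\|g_0\|^2}{\mu^2}\exp\Big(-\frac{\eta\mu T}{b_{\max}}\Big).$$

**Case 2:** *For any $b_0>0$, we have $B_t\le\bar B$ and $\sum_t\|x_t-x^*\|^2\le\bar B^2/\mu^2$, where*
$$\bar B=\Big(Nb_0+\eta\mu+\frac{N\|g_0\|^2}{\eta\mu}\Big)\exp\Big(\frac{N(N+4)\eta L^2}{\mu b_0}\Big).$$

**Remark 2.** A uniform last-iterate rate needs a condition on $b_0$, even for one player. Take $F(x)=Lx$ and $b_0<\eta L/2$. The iterate first grows to a size independent of $x_0$, and the time at which it does so tends to infinity as $x_0\to0$.

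With two players, neither (A2) nor monotonicity is needed.

**Theorem 3 (Two players).** *Let $N=2$ and assume (A1b). Then $x_t$ converges to a Nash equilibrium from every initialization. For any $x^*\in X^*$,*
$$\sum_t\|g_t\|^2\le2b_0^2\Big(e+\frac{e\,\eta LM}{b_0}\Big)^{M/2},\qquad M=\frac{\eta L}{b_0}\Big(\frac{\|x_0-x^*\|^2}{\eta^2}+4\log_+\frac{\eta L}{b_0}\Big).$$

The proof works for any field split into two blocks. Taking the second block to be trivial shows that a shared accumulator converges under (A1b) for every $N$. Separate accumulators need not.

**Theorem 4 (Three players).** *For all $\eta,b_0,\epsilon>0$ there is a three-player game with scalar actions, a Lipschitz field $F$, and constants $\mu>0$ and $L\le\epsilon b_0/\eta$ such that*
$$\langle F(x),x\rangle\ge\max\{\mu\|x\|^2,\ \|F(x)\|^2/L\}\quad\text{for all }x,$$
*and yet, from some $x_0$, both $\|x_t\|$ and $\|g_t\|$ grow like $\sqrt t$.*

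By Theorem 1, this field cannot be monotone. Adding players with decoupled quadratic losses extends the example to every $N\ge3$.

## 5 Proof Framework

We prove Theorem 1 by assuming $B_t\to\infty$ and reaching a contradiction. This section states the lemmas. All proofs are in the appendices.

### 5.1 Growth of the Accumulators

A player may keep a stepsize above the threshold forever, in which case $Q_t$ need not be monotone. Such a player has square-summable gradients. We use this to compare the trajectory with a sequence of auxiliary trajectories on which the argument of Section 3 applies.

**Lemma 2 (Slow growth).** *Assume (A1a) and $B_t\to\infty$. There are $C_0<\infty$ and $\zeta_t\ge0$ with $\sum_t\zeta_t<\infty$ such that*
$$\Delta B_t\le C_0/B_t+\zeta_t\quad\text{for all }t.$$

### 5.2 Growth of the Iterates

Translate so that $0\in X^*$, and let $P$ be the orthogonal projector onto $W^\perp$.

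**Lemma 3 (Inward pull).** *Assume (A1a) and (A2). Then $F(x)\perp W$ for all $x$, and there are $c>0$ and $R>\|Px_0\|$ such that*
$$\langle F(x),x\rangle\ge c\|Px\|\quad\text{whenever }\|Px\|\ge R.$$

Far from the origin, the field acts on average like a subgradient of the support function of its range. The game thus has a potential at large scales, and this rules out long excursions.

**Lemma 4 (No long excursions).** *Assume (A1a), (A2) and $B_t\to\infty$. Along some sequence $T\to\infty$, we have $\max_{t\le T}\|Px_t\|=o(B_T)$.*

Near these times, the inward pull removes energy faster than the accumulators add it. Too little remains for $B_t$ to double, which is the contradiction.

### 5.3 From Bounded Accumulators to Convergence

The last step is the standard variable-metric Fejér argument (Combettes and Vũ, 2014; Traoré and Pauwels, 2021).

**Lemma 5.** *Assume (A1b) and $\sup_tB_t<\infty$. Then $\sum_t\|g_t\|^2<\infty$ and $x_t$ converges to a point of $X^*$.*

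## 6 Discussion

In cocoercive games with a regular equilibrium set, adaptive gradient play needs no shared stepsize, projection or anchoring. Theorems 3 and 4 show that, from three players on, any proof of this must use more than the inequalities at the equilibria.

Three questions remain. We do not know whether (A2) can be dropped for $N\ge3$. The constants in Theorem 1 are not explicit, and the constant in Case 2 of Theorem 2 is probably far from sharp. Finally, identity (5) compares consecutive exact gradients, so noisy feedback needs a further idea.

# Supplementary Material

Appendices A–C prove the theorems, and Appendix D proves the lemmas. We use two published results.

**Fact 1 (Stewart, 1989; Todd, 1990).** Fix a subspace $W\subseteq\mathbb R^d$. The projectors onto $W$ that are orthogonal for some positive diagonal inner product have uniformly bounded Euclidean operator norm.

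**Fact 2 (Brézis, 1973, Lemme 3.3).** Let $h$ be proper, convex and lower semicontinuous. Suppose $y\in H^1(a,b)$, $\gamma\in L^2(a,b)$, and $\gamma\in\partial h(y)$ almost everywhere. Then $h\circ y$ is absolutely continuous on $[a,b]$, with derivative $\langle\gamma,y'\rangle$.

## A Proof of Theorem 1

Suppose $B_t\to\infty$. Put $r_t=\|Px_t\|$ and
$$U_t=\min_{w\in W}V_t(x_t-w)\le B_tr_t^2.$$
Let $z_t=x_t-w_t$ attain the minimum. By Fact 1, $\|z_t\|\le\chi r_t$ for a constant $\chi$. Since $g_t\perp W$, (4) and (2) give
$$U_{t+1}\le V_{t+1}(z_t-D_{t+1}g_t)\le U_t+(\chi^2r_t^2+2)\Delta B_t-2\langle g_t,x_t\rangle.\tag{6}$$

Let $T\to\infty$ along the sequence of Lemma 4. Write $B=B_T$ and $X=\max_{t\le T}r_t=o(B)$. Let $t_1$ and $t_2$ be the first times with $B_t\ge B/4$ and $B_t\ge B/2$. Lemma 2 gives $\Delta B_t\to0$, so $B_{t_1}=B/4+o(1)$ and $B_{t_2}=B/2+o(1)$. Summing Lemma 2 over $[t_1,t_2)$ yields
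$$t_2-t_1\ge B^2/C.\tag{7}$$

For large $T$ and $t_1\le t<T$, Lemma 2 also gives
$$\chi^2r_t^2\Delta B_t\le\frac{4C_0\chi^2X}{B}\,r_t+\chi^2X^2\zeta_t\le\frac c2r_t+\chi^2X^2\zeta_t.$$
We use this in (6) when $r_t\ge R$. We bound one copy of $\langle g_t,x_t\rangle$ by Lemma 3 and the other by (A1b). The result is
$$U_{t+1}\le U_t+a_t-\frac c2r_t\mathbf 1\{r_t\ge R\}-\frac{\|g_t\|^2}{L},\tag{8}$$
where $a_t=(\chi^2R^2+2)\Delta B_t+\chi^2X^2\zeta_t$. These terms have total
$$A:=\sum_{t=t_1}^{T-1}a_t=O(B+X^2)=o(B^2).$$

We claim that $U_{t_3}\le A+BR^2$ for some $t_3\in[t_1,t_2]$. Otherwise, throughout this interval, $r_t>R$ and $\tilde U_t:=U_t-\sum_{t_1\le s<t}a_s$ is positive. Since $r_t\ge(\tilde U_t/B)^{1/2}$, (8) gives
$$\tilde U_{t+1}^{1/2}\le\tilde U_t^{1/2}-\frac{c}{4\sqrt B}\qquad(t_1\le t<t_2).$$
As $\tilde U_{t_1}\le BX^2$, this forces $t_2-t_1\le4BX/c=o(B^2)$, contrary to (7).

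Summing (8) from $t_3$ now shows that
$$\sum_{t=t_3}^{T-1}\|g_t\|^2\le L(2A+BR^2)=o(B^2).$$
On the other hand,
$$\sum_{t=t_3}^{T-1}\|g_t\|^2=\sum_i(b_{i,T}^2-b_{i,t_3}^2)\ge\sum_i(b_{i,T}-b_{i,t_3})^2\ge\frac{(B-B_{t_2})^2}{N}=\frac{(1-o(1))B^2}{4N}.$$
This is a contradiction. So $B_t$ is bounded, and Lemma 5 applies.

Finally, suppose all $b_{i,t}\ge L/2$ from some round on. By (5), $K_t(g_t)$ is eventually nonincreasing. It is also summable, so it is $o(1/t)$. Hence $\|g_t\|^2\le B_tK_t(g_t)=o(1/t)$. ∎

## B Proofs of Theorems 2 and 3

Both proofs treat separately the rounds in which an accumulator is below $L$, as Ward et al. (2019) and Xie et al. (2020) do for a single accumulator.

### B.1 Proof of Theorem 2

Let $\delta_t=g_{t+1}-g_t$, $\Delta_t=x_{t+1}-x_t$, and
$$\varepsilon_t=\frac1{b_0}\sum_{i:\,b_{i,t+1}<L}\|\delta_{i,t}\|^2.$$
By (A1a), $K_{t+1}(\delta_t)\le\langle\delta_t,\Delta_t\rangle+\varepsilon_t$. So (5) and (A3) give
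$$K_{t+1}(g_{t+1})\le K_{t+1}(g_t)-\mu\|\Delta_t\|^2+\varepsilon_t.\tag{9}$$
Also $B_{t+1}\|\Delta_t\|^2\ge V_{t+1}(\Delta_t)=K_{t+1}(g_t)\ge\Delta B_t$. Multiplying (9) by $B_{t+1}$ and applying Lemma 1,
$$Q_{t+1}+\mu B_{t+1}\le Q_t+\mu B_t+B_{t+1}\varepsilon_t.\tag{10}$$
Note that $Q_0=N\|g_0\|^2$ and $\mu\|x_t-x^*\|\le\|g_t\|$.

*Case 1.* Here $\varepsilon_t=0$. By (10), $B_t-B_0\le Q_0/\mu$, so every $b_{i,t}\le b_{\max}$. Then $\|\Delta_t\|^2\ge K_{t+1}(g_t)/b_{\max}$. Now (9) and Lemma 1 give $Q_{t+1}\le(1-\mu/b_{\max})Q_t$. The claim follows from $\|g_T\|^2\le Q_T$.

*Case 2.* Let $H_t=Q_t+\mu B_t+\mu^2$. Since $\Delta B_t\le\sum_i\|g_{i,t}\|\le\sqrt{Q_t}$, we have $\mu B_{t+1}\le H_t$. Hence (10) gives $H_{t+1}\le(1+\varepsilon_t/\mu)H_t$.

Fix a player $i$. Over the rounds with $b_{i,t+2}<L$, the terms $\|\delta_{i,t}\|^2\le2\|g_{i,t}\|^2+2\|g_{i,t+1}\|^2$ sum to at most $4L^2$. At most one further round has $b_{i,t+1}<L$, and in that round $\|\delta_{i,t}\|^2\le L^2N$ by (3). Thus $\sum_t\varepsilon_t\le N(N+4)L^2/b_0$, which gives $B_t\le H_t/\mu\le\bar B$. Finally, $\sum_t\|g_t\|^2\le\bar B^2$. ∎

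### B.2 Proof of Theorem 3

Let $\Phi_t=V_t(x_t-x^*)/\Pi_t$. By (4) and (A1b),
$$\Phi_{t+1}\le\Phi_t-\frac{\|g_t\|^2}{L\Pi_{t+1}}+\sum_{i:\,b_{i,t+1}<L}\frac{\|g_{i,t}\|^2}{b_0\,b_{i,t+1}^2}.$$
As in (3), the last terms sum over $t$ to at most $(4/b_0)\log_+(L/b_0)$. Therefore $\Phi_t\le M/L$ and $\sum_t\|g_t\|^2/\Pi_{t+1}\le M$.

Put $S_t=b_{1,t}^2+b_{2,t}^2$. Because there are two players, $S_t\ge2\Pi_t$. It follows that
$$\sum_t\Big(1-\frac{S_t}{S_{t+1}}\Big)\le\frac M2.$$
Next, $\|g_t\|^2\le L^2\|x_t-x^*\|^2\le L^2\Phi_t\sqrt{S_t}$, so $S_{t+1}/S_t\le\kappa:=1+LM/b_0$. For $1\le u\le\kappa$ we have $\log u\le(1+\log\kappa)(1-1/u)$. Hence $S_t\le2b_0^2(e\kappa)^{M/2}$. This is the stated bound, and Lemma 5 gives convergence. ∎

## C Proof of Theorem 4

We prescribe the iterates, read off the gradients, and extend them to a field. The players take turns. The active player raises its accumulator by a short, fast contraction, then slowly passes its energy to the next player. Index the players modulo 3, and write $[n]$ for $n\bmod3$.

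**The curve.** Fix a smooth $\varphi:\mathbb R\to[0,1]$ that is positive exactly on $(-\frac23,1)$, with $\varphi'>0$ on $(-\frac23,-\frac13)$ and $\varphi'<0$ on $(-\frac13,1)$. Let $m_+=\max\varphi\varphi'$ and $m_-=\min_{[1/3,2/3]}|\varphi\varphi'|$. Choose $\rho\ge2$ with $\rho^2\ge6m_+/m_-$ and $\rho^2\varphi(\frac23)>2$. For $s\ge0$, set
$$\Gamma(s)=\sum_{n\ge0}\rho^n\varphi(s-n)\,e_{[n]}.$$
We call the $n$-th term *bump $n$*. On $[n,n+1)$ only bumps $n$ and $n+1$ can be nonzero, coordinate $[n]$ has negative derivative, and
$$\varphi(\tfrac23)\rho^n\le\|\Gamma(s)\|\le2\rho^{n+1}.$$
The support of $\Gamma(s)$ determines $\lfloor s\rfloor$ modulo 3. Its norm then determines $\lfloor s\rfloor$, and the decreasing coordinate determines $s$. So $\Gamma$ is injective, and $\Gamma'\ne0$.

**The clock.** Take smooth, nonzero $\psi_1,\psi_2:[0,1]\to[0,1]$ with disjoint supports in $(0,\frac13)$, such that $\psi_1=1$ on some interval. For $\theta\in(0,1]$ let
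$$w_\theta=1-(1-\theta)\psi_1+\lambda_\theta\psi_2,$$
where $\lambda_\theta>0$ makes $\int_0^1w_\theta=2\log\rho$. Given parameters $\theta_n$, put $w(n+u)=w_{\theta_n}(u)$ and $\tau(s)=\int_0^sw$. For $\alpha>0$ define
$$A_i(s)=\frac{\alpha^2}2\int_0^s\frac{e^{-\tau}(\Gamma_i')^2}{w}.$$

Consider the contribution of bump $n$ to $A_{[n]}$. The part outside $[n,n+\frac13]$ does not depend on any $\theta_m$, and is the same for all $n\ge1$. The part inside depends only on $\theta_n$. It is continuous in $\theta_n$ and tends to infinity as $\theta_n\to0$.

Fix $\alpha$ so small that each bump contributes at most $\frac12$ in total when $\theta_n=1$. Then choose the $\theta_n$ so that bumps $0,1,2$ contribute $4\log\rho$, $6\log\rho$ and $8\log\rho$, and each later bump contributes $6\log\rho$. Use one value of $\theta_n$ for all $n\ge3$.

After bump $n$ we have $A_{[n]}=(2n+4)\log\rho$. Consequently $A_i(s)=2s\log\rho+O(1)$ for every $i$, and
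$$A_{[n]}(s)-A_{[n+1]}(s)\ge4\log\rho-1\qquad\text{for }s\in[n+\tfrac13,n+\tfrac23].\tag{11}$$

**The iterates.** Start time at a large integer $t_0$. For $t=t_0e^{\tau(s)}$ put $x(t)=\alpha\sqrt{t_0}\,\Gamma(s)$. Implied constants below do not depend on $t$ or $t_0$.

The function $x(t)/\sqrt{t_0}$ depends only on $t/t_0$, and $x(\rho^6t)=\rho^3x(t)$ for $t\ge\rho^6t_0$. Hence
$$\|x(t)\|\asymp\sqrt t,\quad\|x'(t)\|\lesssim t^{-1/2},\quad\|x''(t)\|\lesssim t^{-3/2},\quad\|x(t)-x(t')\|\gtrsim|\sqrt t-\sqrt{t'}|.\tag{12}$$
The last estimate follows from the first when $t'/t$ is very large or very small. Otherwise, self-similarity reduces it to a compact interval, on which $x$ is a smooth embedding.

For integers $t\ge t_0$ let $x_t=x(t)$ and $\Delta_t=x_{t+1}-x_t$. Then $\|\Delta_t\|<1$ if $t_0$ is large. Define
$$b_{i,t_0}=t_0,\qquad b_{i,t+1}=\frac{b_{i,t}}{\sqrt{1-\Delta_{i,t}^2}},\qquad g_{i,t}=-b_{i,t+1}\Delta_{i,t}.$$
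These sequences satisfy (1) exactly. By (12),
$$\log\frac{b_{i,t+1}}{t_0}=\frac12\int_{t_0}^t(x_i')^2+O(1/t_0)=A_i(s)+O(1/t_0).\tag{13}$$
So $b_{i,t}\asymp t$ and $b_{i,t+1}-b_{i,t}=O(1)$. It follows that $\|g_t\|\lesssim\sqrt t$ and $\|g_{t+1}-g_t\|\lesssim t^{-1/2}$. By (12), the map sending $x_t\mapsto g_t$ and $0\mapsto0$ is Lipschitz.

**The gradients point outward.** By (12),
$$\langle g_t,x_t\rangle=\frac{\alpha^2t_0}{t\,w(s)}\,\Sigma+O(1),\qquad\Sigma=-\sum_ib_{i,t+1}\Gamma_i(s)\Gamma_i'(s).$$
Write $s=n+u$ with $u\in[0,1]$. For $u\in[0,\frac13]\cup[\frac23,1]$, every $-\Gamma_i\Gamma_i'$ is nonnegative and at least one is positive. Compactness gives $\Sigma\gtrsim t\rho^{2n}$. For $u\in[\frac13,\frac23]$, (11) and (13) give $b_{[n],t+1}\ge\frac13\rho^4b_{[n+1],t+1}$ when $t_0$ is large. Hence
$$\Sigma\ge b_{[n],t+1}\,\rho^{2n}\,(m_--3\rho^{-2}m_+)\gtrsim t\rho^{2n}.$$
Since $t_0\rho^{2n}\asymp t$ and $w$ is bounded, $\langle g_t,x_t\rangle\ge\mu\|x_t\|^2$ for a constant $\mu>0$.

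**The game.** Extend $x_t\mapsto g_t$, $0\mapsto0$ to a Lipschitz map $G$ on $\mathbb R^3$ by Kirszbraun's theorem. With $\hat x=x/\|x\|$, set $F(0)=0$ and
$$F(x)=G(x)+\max\{0,\ \mu\|x\|-\langle G(x),\hat x\rangle\}\,\hat x.$$
A Lipschitz function that vanishes at $0$ remains Lipschitz after multiplication by $\hat x$. So $F$ is $\Lambda$-Lipschitz, with $\Lambda$ independent of $t_0$. It satisfies $F(x_t)=g_t$ and
$$\langle F(x),x\rangle\ge\mu\|x\|^2\ge\|F(x)\|^2/L,\qquad L=\Lambda^2/\mu.$$
It is the gradient field of the losses $f_i(x)=\int_0^{x_i}F_i(u,x_{-i})\,du$. Take $t_0\ge L/\epsilon$. Multiplying $F$ by $b_0/t_0$ and dilating space by $\eta$ gives the theorem. ∎

## D Proofs of the Lemmas

### D.1 Proof of Lemma 1

Let $\mathbb E$ denote the average over $i$ with weights $\pi_i=b_{i,t}/B_t$. Put
$$a_i=\frac{\|g_{i,t}\|}{b_{i,t}},\qquad u_i=\frac{\|v_i\|}{b_{i,t}},\qquad\rho_i=\sqrt{1+a_i^2}.$$
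Then $Q_t(v)=B_t^2\,\mathbb E[u^2]$ and $Q_{t+1}(v)=B_t^2\,\mathbb E[\rho]\,\mathbb E[u^2/\rho]$. As in Chebyshev's sum inequality,
$$\mathbb E[\rho]\,\mathbb E[u^2/\rho]-\mathbb E[u^2]=\frac12\sum_{i,j}\pi_i\pi_j(\rho_j-\rho_i)\Big(\frac{u_i^2}{\rho_i}-\frac{u_j^2}{\rho_j}\Big).$$

We claim that each product of the two brackets is at most $(a_ju_i-a_iu_j)^2$. By symmetry we may assume that both brackets are positive. Since $a^2/\rho=\rho-1/\rho$, we have $\rho_j-\rho_i\le a_j^2/\rho_j-a_i^2/\rho_i$. The inequality $(p^2-q^2)(r^2-s^2)\le(pr-qs)^2$ then bounds the product by $(a_ju_i-a_iu_j)^2/(\rho_i\rho_j)$. This proves the claim.

The sum is therefore at most $\mathbb E[a^2]\mathbb E[u^2]-(\mathbb E[au])^2$. This Gram determinant is unchanged when $a$ is replaced by $a-u$. So it is at most
$$\mathbb E[u^2]\,\mathbb E[(a-u)^2]\le\mathbb E[u^2]\,K_t(v-g_t)/B_t.\qquad∎$$

### D.2 Proof of Lemma 2

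**A stable field.** Let $J$ be the set of players with bounded accumulators. Choose $T_0\ge1$ such that $b_{i,T_0}\ge2L$ for all $i\notin J$. Let $S$ multiply the blocks in $J$ by $1/b_0$ and the other blocks by zero.

The map $x\mapsto x+SF(x)$ is a bijection. Indeed, it fixes the blocks outside $J$, and for each value of those blocks it is continuous and strongly monotone in the remaining ones. Define $G$ by $G(x+SF(x))=F(x)$. For $\delta=G(y)-G(y')$ and $t\ge T_0$, (A1a) gives
$$\langle\delta,y-y'\rangle\ge\frac{\|\delta\|^2}L+\langle\delta,S\delta\rangle\ge\frac{\|\delta\|^2}{2L}+K_t(\delta).\tag{14}$$
Moreover, $g_t=G(x_t+e_t)$, where $e_t=Sg_t$ satisfies $\sum_t\|e_t\|^2<\infty$.

**An auxiliary trajectory.** For $s\ge T_0$, start at $y_s=x_s+e_s$ and set
$$v_t=G(y_t),\qquad y_{t+1}=y_t-D_{t+1}v_t.$$
The matrices $D_t$ are those of the true trajectory. Note that $v_s=g_s$.

Put $z_t=x_t-y_t$ and $\delta_t=g_t-v_t$, so that $z_{t+1}=z_t-D_{t+1}\delta_t$. Apply (4), then (14) to the points $x_t+e_t$ and $y_t$, and then $2\langle\delta_t,e_t\rangle\le\|\delta_t\|^2/(2L)+2L\|e_t\|^2$. This gives
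$$V_{t+1}(z_{t+1})\le V_{t+1}(z_t)-\frac{\|\delta_t\|^2}{2L}+2L\|e_t\|^2.$$
Since $z_s=-e_s$ is supported on $J$, we have $V_s(z_s)\le C\|e_s\|^2$. Dividing by $\Pi_{t+1}$ and telescoping with (4), we obtain for $s'>s$
$$\sum_{t=s}^{s'-1}\|\delta_t\|^2\le C\,\frac{\Pi_{s'}}{\Pi_s}\sum_{t=s}^{s'-1}\|e_t\|^2.\tag{15}$$
By (5) and (14), $Q_{t+1}(v_{t+1})\le Q_{t+1}(v_t)$. Lemma 1 then gives
$$Q_{t+1}(v_{t+1})\le Q_t(v_t)\,(1+C\|\delta_t\|^2).\tag{16}$$

**Windows.** Let $T_{n+1}$ be the first time with $\Pi_t\ge2\Pi_{T_n}$. For $t\ge1$, Lipschitz continuity and (3) give
$$\|g_{i,t}\|\le\|g_{i,t-1}\|+L\sqrt N\le b_{i,t}+L\sqrt N.$$
So $\Pi_{t+1}/\Pi_t$ is bounded, and hence $\Pi_{T_{n+2}}\le C\,\Pi_{T_n}$.

Let $\beta_n=B_{T_{n+1}}-B_{T_n}$. In each window, some accumulator grows by a factor of at least $2^{1/N}$. Charge the window to one such player. The $m$-th window charged to a given player has $\beta_n\ge(2^{1/N}-1)2^{(m-1)/N}b_0$. Therefore
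$$\sum_n\beta_n^{-1/2}<\infty.$$
Also let $\omega_n=\sum_{T_n\le t<T_{n+2}}\|e_t\|^2$, so that $\sum_n\omega_n<\infty$.

**Restarts.** Start an auxiliary trajectory at some $s_n\in[T_n,T_{n+1})$. By (15), there is a constant $C_1$ such that
$$\sum_{s_n\le t<T_{n+2}}\big(\|\delta_t\|^2+K_t(\delta_t)\big)\le C_1\omega_n.$$
By (2), the sum of $K_t(g_t)$ over $[T_{n+1},T_{n+2})$ is at least $\beta_{n+1}$. So some $t$ in that window satisfies
$$K_t(\delta_t)\le\alpha_n^2K_t(g_t),\qquad\alpha_n=(C_1\omega_n/\beta_{n+1})^{1/2}.$$
Call this time $s_{n+1}$ and restart there.

We have $\sum_n\alpha_n<\infty$, so we may begin the induction at an index beyond which $\alpha_n\le\frac12$. The triangle inequality for $\sqrt{K_t}$, followed by (16), gives
$$Q_{s_{n+1}}\le(1-\alpha_n)^{-2}Q_{s_{n+1}}(v_{s_{n+1}})\le(1-\alpha_n)^{-2}e^{C\omega_n}Q_{s_n}.$$
Hence $Q_{s_n}$ is bounded.

For $t\in[s_n,s_{n+1})$, use the auxiliary trajectory started at $s_n$. By (16), $Q_t(v_t)\le C_0$ for a constant $C_0$. So
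$$\Delta B_t\le\tfrac12K_t(g_t)\le K_t(v_t)+K_t(\delta_t)\le C_0/B_t+K_t(\delta_t).$$
Take $\zeta_t=K_t(\delta_t)$, which is summable. For the finitely many earlier rounds, take $\zeta_t=\Delta B_t$. ∎

### D.3 Proof of Lemma 3

Since $0\in X^*$, we have $W\subseteq X^*$. Monotonicity gives $\langle F(x),x-w\rangle\ge0$ for all $w\in W$, so $F(x)\perp W$. Applying (A1a) to $x$ and $Px$ then shows that $F(x)=F(Px)$. If $W=\mathbb R^d$, nothing remains to be proved.

Otherwise, choose $R$ larger than $\|Px_0\|$ and $\sup_{x\in X^*}\|Px\|$. For unit vectors $u\in W^\perp$, we have $F(Ru)\ne0$. Hence $\langle F(Ru),u\rangle>0$ by (A1b). Let $c>0$ be its minimum over such $u$. By monotonicity, $\langle F(ru),u\rangle\ge c$ for all $r\ge R$. ∎

### D.4 Proof of Lemma 4

**Choice of times.** We use record times, in the manner of Pólya peaks. The positive sequence $\Pi_t/B_t^{N+1}$ tends to zero, so it has infinitely many record minima $T$. For such $T$ and every $s\le T$, (3) gives
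$$\sum_{t=s}^{T-1}\|x_{t+1}-x_t\|^2\le2(N+1)\log\frac{B_T}{B_s}.\tag{17}$$

Suppose that, for some $\epsilon>0$ and infinitely many record times $T$, there is $t'\le T$ with $\|Px_{t'}\|\ge\epsilon B$, where $B=B_T$. Let $s-1$ be the last time before $t'$ with $\|Px_t\|<R$, and put $m=t'-s$. Then $\|Px_s\|\le R+\sqrt N$.

By Lemma 3, $\|g_t\|\ge c$ for $s\le t\le t'$. Thus $B_{s+k}^2\ge c^2k$ for $k\le m$, and in particular $m\le B^2/c^2$. Bound the first step by $\sqrt N$, and apply Cauchy–Schwarz and (17) on each dyadic block of the later steps. This gives
$$\|x_{s+k}-x_s\|\le C\Big(k\log\frac{eB^2}{c^2k}\Big)^{1/2},\qquad1\le k\le m.\tag{18}$$
At $k=m$, the left side is at least $\epsilon B/2$ for large $T$. Hence $m\asymp B^2$.

**Rescaling.** On $[0,1]$, let $y$ be the piecewise linear path with $y(k/m)=(x_{s+k}-x_s)/B$. On $[k/m,(k+1)/m)$, set $\gamma=g_{s+k}$ and $\beta_i=Bb_{i,s+k+1}/m$. Then $\gamma_i=-\beta_iy_i'$, and each $\beta_i$ is nonnegative and nondecreasing. By (17), (18) and $\sum_{t<T}\|g_t\|^2\le B^2$, we have, uniformly in $T$,
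$$\beta_i\le C,\qquad\int_0^1\|\gamma\|^2\le C,\qquad\int_\tau^1\|y'\|^2\le C\log\frac e\tau,\qquad\|y(\tau)\|^2\le C\tau\log\frac e\tau,\tag{19}$$
where $1/m\le\tau\le1$.

Pass to a subsequence along which:

- each $\beta_i$ converges pointwise, by Helly's theorem;
- $\gamma$ converges weakly in $L^2(0,1)$;
- $y$ converges uniformly, and weakly in $H^1$, on every $[\tau,1]$ with $\tau>0$.

Use the same letters for the limits. They satisfy (19) for all $\tau\in(0,1]$, and $\|Py(1)\|\ge\epsilon$. The identity $\gamma_i=-\beta_iy_i'$ passes to the limit, because $\beta_i$ converges boundedly and $y_i'$ converges weakly. In particular,
$$\langle\gamma,y'\rangle\le0\quad\text{almost everywhere}.\tag{20}$$

**A potential for the limit.** Let $\mathcal C$ be the closed convex hull of the range of $F$, and let $h$ be its support function. Lemma 3 gives $h(u)\ge c\|Pu\|$ for all $u$. By Mazur's lemma, $\gamma(\tau)\in\mathcal C$ almost everywhere.

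Fix $z\in\mathbb R^d$. Monotonicity and $F\perp W$ give $\langle g_t-F(z),Px_t-z\rangle\ge0$. Before passing to the limit, this implies
$$\langle\gamma-F(z),y\rangle\ge-\|\gamma-F(z)\|\,\frac{R+2\sqrt N+\|z\|}{B}.$$
Integrate over an arbitrary closed subinterval of $(0,1]$ and take the limit. We obtain $\langle\gamma-F(z),y\rangle\ge0$ almost everywhere. Letting $z$ range over a countable dense set gives $\langle\gamma,y\rangle=h(y)$. That is, $\gamma\in\partial h(y)$ almost everywhere.

By Fact 2 and (20), $h\circ y$ is nonincreasing on $(0,1]$. So, for almost every $\tau$,
$$c\epsilon\le h(y(1))\le h(y(\tau))\le\|\gamma(\tau)\|\,\|y(\tau)\|.$$
With (19), this gives
$$\|\gamma(\tau)\|^2\ge\frac{c^2\epsilon^2}{C\tau\log(e/\tau)}.$$
The right side is not integrable at zero, which contradicts $\gamma\in L^2(0,1)$. ∎

### D.5 Proof of Lemma 5

We have $\sum_t\|g_t\|^2\le\sup_tB_t^2$, so $g_t\to0$. For each $x^*\in X^*$, (4), (2) and (A1b) give
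$$\frac{V_{t+1}(x_{t+1}-x^*)}{\Pi_{t+1}}\le\frac{V_t(x_t-x^*)}{\Pi_t}+\frac{2\Delta B_t}{\Pi_0}.$$
The last terms are summable, so $V_t(x_t-x^*)/\Pi_t$ converges. The accumulators are bounded above and below, so $(x_t)$ is bounded. Any limit point $\bar x$ lies in $X^*$, by continuity of $F$. For $x^*=\bar x$ the limit above is zero, and hence $x_t\to\bar x$. ∎
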